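# The Value of Unlabeled Data in Gaussian Kernel Regression: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many labels unlabeled data can save in regression with the Gaussian kernel on a compact domain in $\mathbb R^d$. Nothing is assumed about the marginal distribution. For noiseless labels, any accuracy achievable with $n$ labels and complete knowledge of the marginal is achieved, up to a constant, by kernel interpolation with $O(n^{2-1/d}\ln n)$ labels and no unlabeled data. The exponent is optimal: on suitable marginals, no supervised learner can match a simple semi-supervised algorithm with fewer than $n^{2-1/d}/\operatorname{polylog} n$ labels. At noise level $\sigma$, the largest possible saving is a factor of $\min\{n^{1/d},\ln(n+1/\sigma)\}^{d-1}$, up to powers of $\ln n$.

## 1. Introduction

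Most proofs that unlabeled data help in regression tie the target function to the marginal distribution, for instance through clusters (Singh et al., 2008) or density-sensitive metrics (Azizyan et al., 2013). Ji et al. (2012) observed that such assumptions are hard to check, and sought an improvement for ordinary kernel regression. They regress deterministic labels on the leading eigenfunctions of an integral operator estimated from unlabeled data, and report good results with the Gaussian kernel. Related methods are studied by Lee & Izbicki (2016), Zhai et al. (2024) and Kim & Kim (2026).

Their analysis does not separate semi-supervised from supervised learning, because it compares an upper bound for deterministic labels with a lower bound for noisy labels. In fact, for power-law eigenvalues $\lambda_j$ and bounded eigenfunctions, noiseless interpolation already has squared error $O(\lambda_{s+1})$ on the unit ball after $O(s\ln s)$ labels (McRae et al., 2020). This leaves open whether unlabeled data can substantially help a fixed, standard kernel, and by how much.

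Ben-David et al. (2008) proposed making such comparisons one marginal at a time, against a learner that knows the marginal. In realizable classification, the saving is at most of the order of the VC dimension times $\ln(1/\varepsilon)$ (Darnstädt et al., 2013), and a factor of the VC dimension can occur (Golovnev et al., 2019). See also Göpfert et al. (2019) and Dughmi & Pour (2026). These results do not apply to regression over an infinite-dimensional ball. For that problem, Pathak et al. (2024) characterize the minimax risk under a given marginal, but their estimator depends on the marginal.

In this paper we answer the question for the Gaussian kernel. Define
$$\Gamma(n,\sigma)=\min\{n^{1/d},\ \ln(n+1/\sigma)\}^{d-1},\qquad \Gamma(n,0)=n^{1-1/d}.$$
We show that, for **every** marginal, a supervised learner with about $n\Gamma$ labels matches every semi-supervised learner with $n$ labels. We also show that, for **some** marginals, about $n\Gamma$ labels are necessary. To our knowledge, neither bound was known.

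The main tool is a rigidity property of random samples. Whatever the marginal, the span of the kernel functions at $n$ fresh points lies almost inside the span of an earlier sample of size $O(n)$, enlarged by only $O(n^{1-1/d}\ln n)$ dimensions. Knowledge of the marginal can help only within this boundary layer.

Section 2 describes the algorithms, Section 3 states the bounds, and Section 4 proves them. Section 5 lists what remains open.

## 2. Algorithms

Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior, and fix a Gaussian kernel of any bandwidth. After translating and rescaling, $\kappa(x,x')=e^{-|x-x'|^2/2}$, the origin is interior to $\mathcal X$, and $|x|\le\rho$ on $\mathcal X$ for some $\rho\ge1$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa$ on $\mathbb R^d$, with norm $\|\cdot\|$.

Inputs are drawn independently from a distribution $P$ on $\mathcal X$, and errors are measured by $\|h\|_P^2=\int h^2\,dP$. Our only assumption concerns the labels.

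- **A0** The labels are $y_i=f(x_i)+\sigma\xi_i$, where $\|f\|\le1$, $\sigma\ge0$ is known, and the $\xi_i$ are standard normal, independent of each other and of the inputs.

Throughout, $n\ge3$. Constants $c,C$ depend only on $\mathcal X$ (and hence on $d$) unless stated otherwise. For a list $X$ of inputs, $h(X)$ is the vector of values of $h$ and $K_X$ is the kernel matrix.

### 2.1. A simple semi-supervised algorithm

Algorithm 1 interpolates at the frequent inputs. It then adds a correction from the infrequent ones, weighted by inverse frequency as in Horvitz & Thompson (1952).

> **Algorithm 1** Interpolation with inverse-frequency correction
>
> 1. **Input:** $n$ labeled examples and $N$ further unlabeled examples.
> 2. Let $\widehat P(x)$ be the fraction of unlabeled examples equal to $x$. Let $S$ be the set of labeled inputs with $\widehat P(x)\ge1/n$.
> 3. Let $g$ be the minimum-norm interpolant of one label at each point of $S$. Put $\kappa_S(x,x')=\kappa(x,x')-\kappa(x,S)K_S^{-1}\kappa(S,x')$.
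> 4. **Output**
> $$\widehat f=g+\frac1n\sum_{i:\ 0<\widehat P(x_i)<1/n}\frac{y_i-g(x_i)}{\widehat P(x_i)}\cdot\frac{\kappa_S(\cdot,x_i)}{\kappa_S(x_i,x_i)}.$$

### 2.2. The supervised algorithms

When $\sigma=0$, our supervised learner is minimum-norm interpolation. When $\sigma>0$, it is Algorithm 2. The parameters are set in Section 4.1 and do not depend on $P$.

> **Algorithm 2** Batched least squares with a ridge correction
>
> 1. **Input:** a labeled batch $(X',\mathbf y')$ of size $C_0\nu$, labeled batches $(X_j,\mathbf y_j)$ of size $\nu$ for $j=0,\dots,b$, and parameters $\tau,\delta$.
> 2. Let $h$ minimize
> $$\sum_{j=1}^b(\mathbf y_j-h(X_j))^\top(\sigma^2I+\tau^2K_{X_j})^{-1}(\mathbf y_j-h(X_j))$$
> subject to $\|h\|\le1$ and $|\mathbf y'-h(X')|^2\le\sigma^2C_0\nu/\delta$. If this is infeasible, set $h=0$.
> 3. **Output** $\widehat f=h+\tau^2\kappa(\cdot,X_0)(\sigma^2I+\tau^2K_{X_0})^{-1}(\mathbf y_0-h(X_0))$.

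By the representer theorem, step 2 is a finite-dimensional convex program.

## 3. Generalization Error Bounds

We first bound what can be gained from unlimited unlabeled data. We then show that a finite unlabeled sample attains this bound.

### 3.1. What an infinite number of unlabeled examples can save

Call $P$ **$(n,\varepsilon)$-learnable** if some learner with $n$ labeled examples satisfies
$$\Pr\big(\|\widehat f-f\|_P\le\varepsilon\big)\ge2/3\qquad\text{for every }\|f\|\le1.$$
This learner may be randomized, may output any function, and may be designed for this particular $P$. It can therefore simulate any semi-supervised algorithm with any number of unlabeled examples.

**Theorem 1.** *Assume* **A0** *and let $\delta\in(0,1)$. There is an integer*
$$m\le C_\delta\, n\,\Gamma(n,\sigma)\ln n,$$
*not depending on $P$ or $\varepsilon$, such that the following holds whenever $P$ is $(n,\varepsilon)$-learnable.*

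*(a) If $\sigma=0$, then with probability at least $1-\delta$, every $\theta\in\mathcal H$ that vanishes at $m$ inputs drawn from $P$ satisfies $\|\theta\|_P\le450\,\varepsilon\|\theta\|$. In particular, minimum-norm interpolation has error at most $450\,\varepsilon$ for all targets simultaneously.*

*(b) If $\sigma>0$, then for every target, Algorithm 2 with $m$ labels has error at most $C_\delta\,\varepsilon$ with probability at least $1-\delta$.*

**Remark 1** No bound on eigenfunctions, eigengap or density is needed. The theorem covers clustered data, data on or near manifolds, and singular or discrete marginals. For $d=1$ the saving is $O(\ln n)$ at every noise level. For $\sigma\ge n^{-O(1)}$ it is $O(\ln^d n)$.

### 3.2. What a finite number of unlabeled examples does save

**Theorem 2.** *Assume* **A0**, *and let $d\ge2$ and $C_*\ge1$. There are $c,C>0$, depending on $\mathcal X$ and $C_*$, with the following property. Whenever $\Gamma=\Gamma(n,\sigma)\ge C\ln^{d+6}n$, there are $\varepsilon>0$ and a finite family $\mathcal P$ of marginals such that:*

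*(a) For every $P\in\mathcal P$ and $\|f\|\le1$, Algorithm 1 with $n$ labels and $N\ge Cn\Gamma\ln^2n$ unlabeled examples has error at most $\varepsilon$ with probability at least $0.9$.*

*(b) For every supervised learner with at most $cn\Gamma/\ln^{d+6}n$ labels, there are $P\in\mathcal P$ and $\|f\|\le1$ for which its error exceeds $C_*\varepsilon$ with probability at least $0.4$.*

**Remark 2** Since $C_*$ is arbitrary, the label count in Theorem 1 is optimal up to a factor $O(\ln^{d+7}n)$ in this range. Outside it, Theorem 1 already shows that the saving is polylogarithmic. Without noise, $n$ labels together with unlabeled data can be worth $n^{3/2}$ labels in the plane and $n^{5/3}$ labels in three dimensions, and never more, up to logarithms.

**Remark 3** The target ranges over the same ball for every marginal, so the gain needs no assumed link between $f$ and $P$. The number $N$ is also nearly optimal. A supervised learner can discard labels, so (b) bounds $n+N$ from below.

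**Remark 4** The marginals in Theorem 2 are finitely supported and depend on $n$. For $\sigma=0$, the accuracy $\varepsilon$ is exponentially small in a power of $n$, as is usual for this kernel. The need for very precise labels is unavoidable, by Remark 1.

## 4. Analysis

### 4.1. Analysis for an infinite number of unlabeled examples

For a list $X$ of inputs, let $E_Xh=h(X)$, and let $\Pi_X$ be the projection onto $W_X=\operatorname{span}\{\kappa(\cdot,x):x\in X\}$. Put
$$|h|_X^2=\sigma^{-2}\sum_{x\in X}|h(x)|^2.$$
For $\sigma=0$, this means $0$ if $h$ vanishes on $X$ and $\infty$ otherwise. Let $L$ be the integral operator on $\mathcal H$, so that $\langle h,Lh\rangle=\|h\|_P^2$.

For a bounded operator $\Omega\succeq0$, define $\|h\|_\Omega=\inf\{\|g\|:\Omega^{1/2}g=h\}$ and the posterior covariance
$$\Omega[X]=\Omega-\Omega E_X^*(E_X\Omega E_X^*+\sigma^2I)^+E_X\Omega.$$
We use three standard facts about such norms (cf. Aronszajn, 1950).

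- **F1** $\Omega\preceq\Omega'$ if and only if $\|\cdot\|_{\Omega'}\le\|\cdot\|_\Omega$. In particular, $h\otimes h\preceq\|h\|_\Omega^2\,\Omega$.
- **F2** If $\Omega=\sum_tM_t\Omega_tM_t^*$, then $\|h\|_\Omega^2=\min\{\sum_t\|g_t\|_{\Omega_t}^2:h=\sum_tM_tg_t\}$.
- **F3** $\|h\|_{\Omega[X]}^2=\|h\|_\Omega^2+|h|_X^2$. The operator $A_X=I-I[X]$ satisfies $\langle f,A_Xf\rangle=\min_h(\|h\|^2+|f-h|_X^2)$. It increases when points are added, and $0\preceq A_X\preceq\Pi_X$, with $A_X=\Pi_X$ if $\sigma=0$.

Let $\psi(z)=e^{-|z|^2/2}$. The functions $\psi z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Let $D$ multiply each by its degree $|\alpha|$. There are $d_j=\binom{j+d-1}{d-1}\le(j+1)^{d-1}$ of degree $j$, and we write $\bar d_k=\sum_{j<k}d_j$. The operator $\Omega_0=(1+D)^{-d-1}$ has trace at most $2$.

Theorem 1 follows from three lemmas.

**Lemma 1.** *Let $P$ be $(n,\varepsilon)$-learnable, $\operatorname{tr}\Omega\le6$, and $\varepsilon_1=150\varepsilon$. If $X$ is a sample of size at least $n\lceil\log_2(1/\delta)\rceil$, then with probability at least $1-\delta$ we have $\operatorname{tr}(L\,\Omega[X])\le\varepsilon_1^2$, and hence*
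$$\|h\|_P^2\le\varepsilon_1^2\big(\|h\|_\Omega^2+|h|_X^2\big)\qquad\text{for all }h.\tag{1}$$

**Lemma 2.** *There is $C_1\ge1$ such that $\|v\|_{\Omega_0}^2\le C_1\nu^{d+1}\|v\|^2$ whenever $v\in W_X$ and $X$ has at most $\nu$ points.*

**Lemma 3 (rigidity).** *There is an integer $C_0=C_0(\rho)$ with the following property. Let $\nu\ge3$, $r\ge1$ and $\eta=\nu^{-r}$. Let $X$ and $X'$ be independent samples from any $P$, of sizes $\nu$ and $C_0\nu$. Then $X'$ determines an orthogonal decomposition $\mathcal H=V\oplus U\oplus Z$ such that*

1. *$\|\Pi_V\theta\|^2\le\eta\,|\theta|_{X'}^2$ for all $\theta$;*
2. *$\dim U\le Cr^d\,\Gamma(\nu,\sigma)\ln\nu$;*
3. *$\mathrm E\operatorname{tr}(A_X\Pi_Z)\le\eta$.*

Thus the old sample determines the component in $V$, a fresh sample reveals almost nothing about $Z$, and only $U$ remains.

**Proof of Theorem 1.** We obtain failure probability at most $9\delta$, which suffices after rescaling $\delta$. Put
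$$n_0=n\lceil\log_2(1/\delta)\rceil,\qquad\nu=2n_0,\qquad\tau=(C_1\nu^{d+1})^{-1/2}.$$
Let $G$ be the bound in Lemma 3(2), rounded up, and let $b=\lceil CG/\delta^4\rceil$ with $C$ large. Choose $r$ so that
$$\eta\le\frac{\delta\tau^2}{32C_0b^2\nu^2}.\tag{2}$$
Since $b\le C_\delta r^d\nu^2$, we can take $r$ to depend only on $\mathcal X$ and $\delta$. Both parts use at most $(C_0+b+1)\nu\le C_\delta n\Gamma(n,\sigma)\ln n$ labels.

*Part (a).* Split the sample into $X'$, of size $C_0\nu$, and $X_*,X_1,\dots,X_b$, each of size $n_0$. Let $\theta$ maximize $\|\theta\|_P$ among functions in the unit ball that vanish on the whole sample. For the analysis, draw one more independent batch $X_0$ of size $n_0$. Put $Y_j=X_*\cup X_j$ for $0\le j\le b$.

Given $X'$, the operators $B_j=\Pi_U\Pi_{Y_j}\Pi_U$ are exchangeable, so
$$\mathrm E\operatorname{tr}\Big(B_0\Big(\sum_{j=0}^bB_j\Big)^+\Big)\le\frac G{b+1}.$$
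With probability at least $1-\delta$ this trace is at most $1/2$, which implies $B_0\preceq\sum_{j\ge1}B_j$. By Lemma 3(3) and (2), with probability at least $1-\delta$ we also have $\sum_{j=0}^b\operatorname{tr}(\Pi_{Y_j}\Pi_Z)\le\tau^2/4$.

By Lemma 3(1), $\theta=u+z$ with $u\in U$ and $z\in Z$. For $j\ge1$ we have $\Pi_{Y_j}u=-\Pi_{Y_j}z$. Hence $v=\Pi_{Y_0}\theta$ satisfies
$$\|v\|\le\Big(\sum_{j\ge1}\|\Pi_{Y_j}z\|^2\Big)^{1/2}+\|\Pi_{Y_0}z\|\le\tau,$$
and Lemma 2 gives $\|v\|_{\Omega_0}\le1$.

Since $v=\theta$ on $Y_0$, the function $v$ vanishes on $X_*$ and $\theta-v$ vanishes on $X_0$. Applying (1) to $\Omega_0$ and $X_*$ gives $\|v\|_P\le\varepsilon_1$. Because $\theta$ is independent of $X_0$, we may also apply (1) to $\Omega_0+\theta\otimes\theta$ and $X_0$. By F2 this gives $\|\theta-v\|_P\le\sqrt2\,\varepsilon_1$. So $\|\theta\|_P\le3\varepsilon_1$ with probability at least $1-4\delta$.

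*Part (b).* Define
$$q_X(\theta)=\theta(X)^\top(\sigma^2I+\tau^2K_X)^{-1}\theta(X)\le\tau^{-2}\langle\theta,A_X\theta\rangle.$$
Let $\theta=f-h$, so $\|\theta\|\le2$. Write $u=\Pi_U\theta$ and $w=\theta-u$.

With probability at least $1-\delta$, $f$ is feasible in step 2, and then $|\theta|_{X'}^2\le4C_0\nu/\delta$. Lemma 3(1) gives
$$q_X(w)\le8\tau^{-2}\big(C_0\nu\eta/\delta+\operatorname{tr}(A_X\Pi_Z)\big).$$
By Lemma 3(3) and (2), outside a further event of probability $\delta$,
$$\sum_{j=0}^bq_{X_j}(w)\le\frac1{b\nu}.\tag{3}$$

Let $\Psi\theta$ stack the vectors $(\sigma^2I+\tau^2K_{X_j})^{-1/2}\theta(X_j)$ for $1\le j\le b$, and let $\zeta$ stack the noise vectors transformed in the same way. Given the inputs, $\zeta$ is centered with covariance at most $I$. So with probability at least $1-2\delta$, we have $|\zeta|^2\le b\nu/\delta$, and the projection of $\zeta$ onto $\Psi U$ has squared length at most $G/\delta$.

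Optimality of $h$ gives $|\Psi\theta+\zeta|^2\le|\zeta|^2$. Together with (3),
$$|\Psi\theta|^2\le2|\langle\zeta,\Psi\theta\rangle|\le2\sqrt{G/\delta}\,|\Psi u|+2/\sqrt\delta,\qquad|\Psi u|\le|\Psi\theta|+1.$$
It follows that $\sum_{j\ge1}q_{X_j}(u)=|\Psi u|^2\le25G/\delta$. Thus $q_{X_j}(u)>1$ for at most a fraction $\delta$ of these batches.

We transfer this to $X_0$. Any $s\ge G$ quadratic polynomials in $G$ variables have at most $(Cs/G)^G$ sign patterns (Warren, 1968). Given $X'$, the sets $\{X:q_X(u')>1\}$, $u'\in U$, therefore have VC dimension at most $CG$. For such a class, the expected largest difference between probabilities and frequencies in $b$ draws is at most $C\sqrt{G/b}$ (Devroye & Lugosi, 2001, Ch. 3). This is at most $\delta^2$. Since $u$ is independent of $X_0$, we get $q_{X_0}(u)\le1$ outside further events of total probability $3\delta$. Then (3) gives $q_{X_0}(\theta)\le4$.

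Finally, let $H=\tau^2E_{X_0}^*(\sigma^2I+\tau^2K_{X_0})^{-1}$ and $v=H\theta(X_0)$. Then $f-\widehat f=\theta-v-\sigma H\xi$, where $\sigma\xi$ is the noise on $X_0$. Direct computation gives
$$\tau^{-2}\|v\|^2+|\theta-v|_{X_0}^2=q_{X_0}(\theta),\qquad\tau^{-2}\|\sigma He\|^2+|\sigma He|_{X_0}^2\le|e|^2\quad(e\in\mathbb R^\nu).$$
Apply Lemma 1 to $\Omega=\Omega_0+\theta\otimes\theta$ and $X_0$. The first relation and Lemma 2 give $\|\theta-v\|_P^2\le5\varepsilon_1^2$. The second, with Lemma 2 and F1–F3, gives $\sigma^2HH^*\preceq\Omega[X_0]$, so $\mathrm E_\xi\|\sigma H\xi\|_P^2\le\varepsilon_1^2$. Hence $\|\widehat f-f\|_P\le(\sqrt5+\delta^{-1/2})\varepsilon_1$ with probability at least $1-9\delta$. □

**Proof of Lemma 1.** Draw $f$ from the centered Gaussian law with covariance $\Omega'=\Omega/72$. Then $\|f\|\le1$ with probability at least $11/12$, so the given learner succeeds with probability at least $11/18$.

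Conditionally on its $n$ labeled examples, with inputs $X$, $f$ is Gaussian in $L^2(P)$. Its covariance eigenvalues $w_i$ sum to $w=\operatorname{tr}(L\,\Omega'[X])$. For any output, the conditional probability of success is at most
$$e^{1/2}\,\mathrm E\,e^{-\|f-\widehat f\|_P^2/(2\varepsilon^2)}\le e^{1/2}\prod_i(1+w_i/\varepsilon^2)^{-1/2}\le e^{1/2}(1+w/\varepsilon^2)^{-1/2}.$$
This is below $0.1$ when $w>300\varepsilon^2$. Hence $w\le300\varepsilon^2$ with probability at least $1/2$.

By F1 and F3, $\Omega[X]\preceq72\,\Omega'[X]$, and $\Omega[X]$ decreases when points are added. So one good batch among $\lceil\log_2(1/\delta)\rceil$ independent batches gives the trace bound. Inequality (1) follows from F1 and F3. □

**Proofs of Lemmas 2 and 3.** Adding one point to $X$ can increase $A_X$ by an unbounded factor in some direction. We construct a majorant that increases only by a constant factor. The idea is that if $g$ vanishes on $X$, then $(z_i-x_i)g(z)$ vanishes on $X\cup\{x\}$.

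Let $\mathcal H_t$ be the RKHS of
$$\kappa_t(x,x')=\psi(x)\psi(x')\sum_{j\ge0}\frac{\langle x,x'\rangle^j}{(j+t)!},$$
so that $\mathcal H_0=\mathcal H$. Comparing coefficients gives $\kappa_t\preceq\kappa_s/(t-s)!$ for $s\le t$, and $\langle x,x'\rangle\kappa_{s+1}\preceq\kappa_s$. Consequently:

- the inclusion $\mathcal H_t\to\mathcal H_s$ has norm at most $1/\sqrt{(t-s)!}$;
- the map $(g_i)\mapsto\sum_iz_ig_i$ from $\mathcal H_{s+1}^d$ to $\mathcal H_s$ has norm at most $1$.

Let $\mathcal G_t=\mathcal H_t\otimes(\mathbb R^d)^{\otimes t}$, and define $M_t:\mathcal G_t\to\mathcal H$ by $(M_tg)(z)=\langle z^{\otimes t},g(z)\rangle$. The operator $M_tM_t^*$ has kernel $\langle x,x'\rangle^t\kappa_t$, so it is the projection onto degrees at least $t$.

Let $A_X^{(t)}$ be the analogue of $A_X$ for $\mathcal H_t$ at noise level $\sigma/(4\rho)^t$. For an integer $T\ge1$, define
$$S_t(X)=M_t\big((I-A_X^{(t)})\otimes I\big)M_t^*,\qquad Q_X=\Big(I+\sum_{t=0}^T4^tS_t(X)\Big)^{-1}.$$
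Write $\|g\|_{t,X}^2=\|g\|_{\mathcal G_t}^2+(4\rho)^{2t}|g|_X^2$. By F2 and F3,
$$\langle f,Q_Xf\rangle=\min\Big\{\|h\|^2+\sum_{t=0}^T4^{-t}\|g_t\|_{t,X}^2:\ f=h+\sum_{t=0}^TM_tg_t\Big\}.\tag{4}$$
Also, $\|M_tg\|^2+|M_tg|_X^2\le\|g\|_{t,X}^2$, so
$$S_t(X)\preceq I-A_X.\tag{5}$$

**Proposition 1.** *There is an integer $C_0\ge2$, depending only on $\rho$, such that for all $X$ and $x\in\mathcal X$,*
$$A_X\preceq2Q_X,\qquad Q_X\preceq Q_{X\cup\{x\}}\preceq C_0Q_X.$$

*Proof.* Take an optimal decomposition in (4), and put $u_t=2^{-t}\|g_t\|_{t,X}$. Then
$$|f-h|_X\le\sum_t\rho^t|g_t|_X\le\sum_t2^{-t}u_t.$$
Cauchy–Schwarz and F3 give the first claim. Monotonicity is immediate from (4).

For the last inequality, use the identity
$$z^{\otimes t}=x^{\otimes t}+\sum_{s<t}z^{\otimes s}\otimes(z-x)\otimes x^{\otimes(t-1-s)}.$$
It gives $M_tg_t=\langle x^{\otimes t},g_t\rangle+\sum_{s<t}M_sg_{s,t}$. Here $g_{s,t}(z)$ is the contraction of the last $t-s$ indices of $g_t(z)$ with $(z-x)\otimes x^{\otimes j}$, where $j=t-1-s$. We have $g_{s,t}(x)=0$, and
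$$\|g_{s,t}\|_{\mathcal G_s}\le\frac{2\rho^{j+1}}{\sqrt{j!}}\|g_t\|_{\mathcal G_t},\qquad|g_{s,t}|_{X\cup\{x\}}\le2\rho^{j+1}|g_t|_X.$$
The first bound follows from the two norm estimates above, and the second holds pointwise. Therefore
$$2^{-s}\|g_{s,t}\|_{s,X\cup\{x\}}\le\beta_ju_t,\qquad\beta_j=\frac{2(2\rho)^{j+1}}{\sqrt{j!}}+2^{-j}.$$
Moreover, $\|\langle x^{\otimes t},g_t\rangle\|\le(2\rho)^tu_t/\sqrt{t!}$.

Now use $h'=h+\sum_t\langle x^{\otimes t},g_t\rangle$ and $g_s'=\sum_{t>s}g_{s,t}$ in (4) for $X\cup\{x\}$. By Cauchy–Schwarz and Young's convolution inequality, the cost is at most
$$\Big(1+e^{4\rho^2}+\Big(\sum_j\beta_j\Big)^2\Big)\langle f,Q_Xf\rangle.\qquad\square$$

Take $\sigma=0$ in Proposition 1, note that $Q_\emptyset\preceq4^{-\min(D,T)}$, and let $T\to\infty$. For every $X$ with at most $\nu$ points, this gives
$$\Pi_X\preceq2C_0^\nu\,4^{-D}.\tag{6}$$
If $v\in W_X$ has degree-$j$ component $v_j$, then $\|v_j\|^2=\langle\Pi_Xv_j,v\rangle$. So (6) gives $\|v_j\|^2\le2C_0^\nu4^{-j}\|v\|^2$. Splitting the sum $\sum_j(1+j)^{d+1}\|v_j\|^2$ at $j=\nu\log_2C_0$ proves **Lemma 2**.

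The next proposition says that oversampling by the factor $C_0$ reverses the inequality between arithmetic and harmonic means.

**Proposition 2.** *Let $X'$ be an i.i.d. sample, and let $X''$ keep each of its points independently with probability $1/C_0$. Then*
$$\mathrm E\,Q_{X''}\preceq\big(\mathrm E\,Q_{X'}^{-1}\big)^{-1}.$$

*Proof.* We induct on the sample size, for all families of positive invertible operators satisfying $Q_X\preceq Q_{X\cup\{x\}}\preceq C_0Q_X$.

For one point, a congruence reduces to $Q_\emptyset=I$. Write $Q_{\{x\}}=I+\Delta_x$ with $0\preceq\Delta_x\preceq(C_0-1)I$. Then
$$\mathrm E(I+\Delta_x)^{-1}\preceq I-\mathrm E\Delta_x/C_0\preceq(I+\mathrm E\Delta_x/C_0)^{-1},$$
and inversion gives the claim.

In general, let $x$ be the last point, $Y'$ the earlier points, and $Y''$ those retained from $Y'$. The family $\bar Q_Y=\mathrm E\,Q_{Y''\cup Y}$ satisfies the same hypothesis. The one-point case therefore gives $\mathrm E\,Q_{X''}\preceq(\mathrm E_x\bar Q_{\{x\}}^{-1})^{-1}$. For each $x$, the induction hypothesis gives $\bar Q_{\{x\}}^{-1}\succeq\mathrm E\,Q_{Y'\cup\{x\}}^{-1}$. Average over $x$ and invert. □

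The exponent $1-1/d$ comes from a trace computation modeled on Arveson's (2000) treatment of defect operators. It is an analytic counterpart of the fact that a polynomial ideal of codimension $n$ needs only $O(n^{1-1/d})$ generators (cf. Briançon & Iarrobino, 1978).

**Proposition 3.** *If $\operatorname{tr}A_X^{(T)}\le\bar d_k$, then*
$$\operatorname{tr}(I-S_T(X))\le\operatorname{tr}A_X^{(T)}+T(k+T)^{d-1}.$$

*Proof.* For $|\alpha|=j$ we have $\|\psi z^\alpha\|_{\mathcal H_t}^2=\alpha!\,(j+t)!/j!$, so
$$\sum_i\|z_i\psi z^\alpha\|_{\mathcal H_{t-1}}^2=\frac{j+d}{j+1}\,\|\psi z^\alpha\|_{\mathcal H_t}^2.$$
Let $m_{\mathbf i}:\mathcal H_T\to\mathcal H$ be multiplication by $z_{i_1}\cdots z_{i_T}$. Then $\sum_{\mathbf i}m_{\mathbf i}^*m_{\mathbf i}$ is diagonal in the monomial basis. Iterating the identity shows that it equals $d_{j+T}/d_j$ in degree $j$.

Let $a_j\in[0,d_j]$ be the trace of the degree-$j$ block of $A_X^{(T)}$. Then
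$$\operatorname{tr}(I-S_T(X))=\bar d_T+\sum_ja_j+\sum_ja_j\Big(\frac{d_{j+T}}{d_j}-1\Big).$$
The coefficients in parentheses are nonnegative and nonincreasing, and $\sum_ja_j\le\bar d_k$. So the last sum is at most $\sum_{j<k}(d_{j+T}-d_j)$. Adding $\bar d_T$ gives $\bar d_{k+T}-\bar d_k\le T(k+T)^{d-1}$. □

We can now prove **Lemma 3**. Put $\mu=8C_0\nu/\eta$, $T=\lceil Cr\ln\nu\rceil$ with $C$ large, and $S=S_T(X')$.

*The space $V$.* If $\sigma=0$, let $V=W_{X'}$. Otherwise, let $V$ be spanned by the eigenvectors of $F=\sigma^{-2}E_{X'}^*E_{X'}$ with eigenvalue above $\mu$. Property 1 follows, and (5) gives $\Pi_VS\Pi_V\preceq\mu^{-1}\Pi_V$.

Let $v=\dim V\le C_0\nu$. For $\sigma>0$, the compression of $F$ to degrees at least $J$ has trace at most $\sigma^{-2}C_0\nu e^{2\rho^2}2^{-J}$. This is at most $1$ for $J=\lceil C\ln(\nu+1/\sigma)\rceil$, so $v\le\bar d_J$. In all cases, $v+1\le\bar d_k$ for some
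$$k\le C\min\{\nu^{1/d},\ln(\nu+1/\sigma)\}.$$

*The space $U$.* Since $\kappa_T\preceq\kappa/T!$, comparing the eigenvalues of the two kernel matrices gives
$$\operatorname{tr}A_{X'}^{(T)}\le v+C_0\nu\mu\,(4\rho)^{2T}/T!\le v+1.$$
The compression of $I-S$ to $V$ has trace at least $v-v/\mu\ge v-1$. By Proposition 3, its compression to $V^\perp$ has trace at most $2+T(k+T)^{d-1}$.

Let $U\subset V^\perp$ be spanned by the eigenvectors of the latter compression with eigenvalue above $1/2$, and let $Z=V^\perp\ominus U$. Then $\dim U\le4+2T(k+T)^{d-1}$, which gives property 2.

*The space $Z$.* By construction,
$$\Pi_Z\preceq2\Pi_{V^\perp}S\Pi_{V^\perp}\preceq4S+4\Pi_VS\Pi_V\preceq4S+4\mu^{-1}I.$$
Write $\bar A=\mathrm EA_X$ and $\bar S=\mathrm ES$. By independence and $\operatorname{tr}A_X\le\nu$,
$$\mathrm E\operatorname{tr}(A_X\Pi_Z)\le4\operatorname{tr}(\bar A\bar S)+\eta/2.$$

Let $B=\mathrm E\,Q_{X''}$. The size of $X''$ is binomial with integer mean $\nu$, so it is at least $\nu$ with probability at least $1/2$. Monotonicity of $A_X$ and Proposition 1 give $\bar A\preceq2\,\mathrm EA_{X''}\preceq4B$. Proposition 2 gives $4^T\bar S\preceq\mathrm E\,Q_{X'}^{-1}\preceq B^{-1}$. Therefore
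$$\bar A^{1/2}\bar S\bar A^{1/2}\preceq4^{1-T}I.$$
By $\bar S\preceq I$ and (6), the same operator is at most $\bar A\preceq2C_0^\nu4^{-D}$. Taking its trace in the monomial basis,
$$\operatorname{tr}(\bar A\bar S)\le\sum_jd_j\min\{4^{1-T},\,2C_0^\nu4^{-j}\}\le C(\nu+T)^d4^{-T}\le\eta/8.$$
This proves property 3. □

### 4.2. Analysis for a finite number of unlabeled examples

We arrange that prediction at one rare input requires a sum of about $\Gamma$ coefficients, each visible at its own input. A few observations estimate this sum if the sampling probabilities are known, but not otherwise. This is the phenomenon of Robins & Ritov (1997). Our task is to realize it inside $\mathcal H$ with as many coefficients as Lemma 3 permits. Notation in this subsection is local.

Put
$$k=\Big\lfloor c_1\,\frac{\min\{n^{1/d},\ln(n+1/\sigma)\}}{\ln n}\Big\rfloor,\qquad J=5dk,\qquad M=(J+1)^{d-1},$$
where $c_1>0$ is a small constant. The hypothesis of Theorem 2 lets us assume that $k$ exceeds any given constant.

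Let $\gamma=k^{-4}$ and $q=e^{\gamma^2}$. The one-dimensional Newton basis (Müller & Schaback, 2009) for the nodes $0,\gamma,\dots,J\gamma$ is
$$\phi_j(x)=e^{-x^2/2}\prod_{i<j}\frac{e^{\gamma x}-q^i}{\sqrt{q^j-q^i}}.$$
The function $\phi_j$ is a combination of the kernel functions at the first $j+1$ nodes and vanishes at the first $j$. The reproducing property then shows that the $\phi_j$ are orthonormal.

For $\alpha\in\mathcal B=\{0,\dots,J\}^d$, put $z_\alpha=\gamma\alpha$ and $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$. These functions are orthonormal, $\phi_\beta(z_\alpha)=0$ unless $\beta\le\alpha$ coordinatewise, and
$$\kappa(\cdot,z_\alpha)=\sum_{\beta\le\alpha}\phi_\beta(z_\alpha)\phi_\beta.\tag{7}$$
Let $x_*=(1/k,\dots,1/k)$ and $\omega_\alpha=\phi_\alpha(x_*)^2$. For large $k$, all these points lie in $\mathcal X$ and $\phi_\alpha(x_*)>0$.

For a threshold $w$, let $\Lambda=\{\alpha\in\mathcal B:\omega_\alpha>w\}$. Let $\partial\Lambda$ be the set of minimal elements of $\mathcal B\setminus\Lambda$.

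**Lemma 4.** *There is $w\ge k^{-4dk}/2$ such that:*

1. *$\Lambda$ is downward closed, $0\in\Lambda$, and $|\partial\Lambda|\le M$;*
2. *some $\mathcal C\subset\partial\Lambda$ with $|\mathcal C|\ge cM/\ln k$ has $\omega_\alpha>w/2$ for all $\alpha\in\mathcal C$;*
3. *$\phi_\alpha(z_\alpha)^2\le w/k$ for all $\alpha\in\partial\Lambda$;*
4. *$1-\sum_{\alpha\in\Lambda\cup\partial\Lambda}\omega_\alpha\le CMw/k$.*

Set
$$\ell=\lceil\log_2M\rceil+10,\qquad a=\frac{\ell^7}{nM},\qquad\Delta^2=\frac{w|\mathcal C|}{32\ell},\qquad\varepsilon=\frac{\sqrt a\,\Delta}{10\,\ell}.$$
The family $\mathcal P$ consists of the mixtures
$$P=\Big(1-a|\partial\Lambda|-\frac a{100}\Big)\mathrm{Unif}\{z_\alpha:\alpha\in\Lambda\}+a\sum_{\alpha\in\partial\Lambda}\big(p_\alpha\delta_{z_\alpha}+(1-p_\alpha)\delta_0\big)+\frac a{100}\,\delta_{x_*},\tag{8}$$
where $p_\alpha\in\{i^2/\ell^2:1\le i\le\ell\}$. The first weight is at least $1/2$ for large $k$.

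**Lemma 5.** *For every $P\in\mathcal P$, $\|f\|\le1$ and $N\ge CnM\ell^2$, Algorithm 1 has error at most $\varepsilon$ with probability at least $0.9$.*

**Lemma 6.** *Every supervised learner with at most $1/a$ labels has error greater than $\ell\varepsilon$ with probability at least $0.4$, for some $P\in\mathcal P$ and $\|f\|\le1$.*

**Proof of Theorem 2.** We have $c\Gamma/\ln^{d-1}n\le M\le\Gamma$ and $C_*\le\ell\le C\ln n$. Hence $1/a\ge cn\Gamma/\ln^{d+6}n$ and $nM\ell^2\le Cn\Gamma\ln^2n$. Apply Lemmas 5 and 6. □

**Proof of Lemma 4.** Uniformly in $j<J$, as $k\to\infty$,
$$\frac{\phi_{j+1}(1/k)^2}{\phi_j(1/k)^2}=\frac{(e^{\gamma/k}-q^j)^2}{q^j(q^{j+1}-1)}=\frac{1+o(1)}{k^2(j+1)}\in[k^{-4},k^{-1}].\tag{9}$$
So $\Lambda$ is downward closed for every $w$. The set $\partial\Lambda$ meets each line parallel to the last axis at most once, so $|\partial\Lambda|\le M$.

The $k^d$ weights with $\alpha\in\{0,\dots,k-1\}^d$ lie in $[k^{-4dk}/2,1]$. This range is covered by $Ck\ln k$ dyadic intervals, so one interval $(w/2,w]$ contains at least $ck^{d-1}/\ln k$ of them. Call their index set $\mathcal C$. By (9), each predecessor of an index in $\mathcal C$ has weight above $w$, so $\mathcal C\subset\partial\Lambda$. Since $|\mathcal C|>1$, we must have $0\in\Lambda$. This proves properties 1 and 2.

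The product formula gives $\phi_j(j\gamma)/\phi_j(1/k)\le e^{1/(2k^2)}(Ck^{-2})^j$. Property 3 follows, since $\alpha\ne0$ and $\omega_\alpha\le w$ on $\partial\Lambda$.

For property 4, let $s$ be the total weight of $\mathcal B\setminus(\Lambda\cup\partial\Lambda)$. Each index in this set has an immediate predecessor outside $\Lambda$. So (9) gives $s\le(d/k)(s+Mw)$, and hence $s\le2dMw/k$.

It remains to bound $1-\sum_{\mathcal B}\omega_\alpha\le d\pi$, where $\pi=1-\sum_{j\le J}\phi_j(1/k)^2$. The number $\pi$ is the largest value of $g(1/k)^2$ over one-dimensional unit-norm functions $g$ vanishing at all $J+1$ nodes. For such $g$, the function $e^{z^2/2}g(z)$ is entire and bounded by $e^{1/2}$ on the unit circle. Divide it by $\prod_{j\le J}(z-j\gamma)$ and apply the maximum principle. This gives $\pi\le4(2/k)^{2J+2}\le w/k$. □

**Proof of Lemma 5.** Write $P_\alpha=P(\{z_\alpha\})$ and $\widehat P_\alpha=\widehat P(z_\alpha)$. For small $c_1$ and large $k$,
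$$P_\alpha\ge\frac1{2(J+1)^d}\ge\frac{2\ln n}n\quad(\alpha\in\Lambda),\qquad\frac a{\ell^2}\le P_\alpha\le a\le\frac1{4n}\quad(\alpha\in\partial\Lambda).$$
There are at most $M^2$ such indices, and $N\ge C\ell^9/a$. By Chernoff's bound, with probability at least $0.99$,
$$|P_\alpha/\widehat P_\alpha-1|\le\ell^{-3}\qquad\text{for all }\alpha\in\Lambda\cup\partial\Lambda.$$
Condition on such an unlabeled sample. With probability at least $0.98$, the labeled sample contains every $z_\alpha$ with $\alpha\in\Lambda$ and misses $x_*$. On this event, $S=\{z_\alpha:\alpha\in\Lambda\}$.

Suppose first that the labels are exact. Put $c_\alpha=\langle f,\phi_\alpha\rangle$, and let $n_\alpha$ count the labeled examples at $z_\alpha$. By (7), $g=\sum_\Lambda c_\alpha\phi_\alpha$. For $\alpha\in\partial\Lambda$, (7) also gives $\kappa_S(\cdot,z_\alpha)=\phi_\alpha(z_\alpha)\phi_\alpha$ and $(f-g)(z_\alpha)=c_\alpha\phi_\alpha(z_\alpha)$. So on the event above, the output equals
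$$\tilde f=\sum_{\alpha\in\Lambda}c_\alpha\phi_\alpha+\sum_{\alpha\in\partial\Lambda}\frac{n_\alpha}{n\widehat P_\alpha}\,c_\alpha\phi_\alpha.$$

We bound $\mathrm E\|\tilde f-f\|_P^2$ without conditioning on that event. The error vanishes at the points indexed by $\Lambda$. By Lemma 4(3), the points indexed by $\partial\Lambda$ contribute at most
$$\sum_{\alpha\in\partial\Lambda}P_\alpha\Big(1+\frac4{nP_\alpha}\Big)c_\alpha^2\,\frac wk\le\frac{5w}{kn}\le\frac{CaMw}{\ell^5}.$$
The error at $x_*$ is
$$\sum_{\alpha\in\partial\Lambda}\Big(\frac{n_\alpha}{n\widehat P_\alpha}-1\Big)c_\alpha\sqrt{\omega_\alpha},$$
plus a remainder whose square is at most $CMw/k$, by Lemma 4(4) and Cauchy–Schwarz. The sum has squared mean at most $Mw/\ell^6$, and variance at most
$$\frac1n\sum_{\alpha\in\partial\Lambda}\frac{P_\alpha c_\alpha^2\omega_\alpha}{\widehat P_\alpha^2}\le\frac{4w\ell^2}{na}=\frac{4Mw}{\ell^5}.$$
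Thus $\mathrm E\|\tilde f-f\|_P^2\le CaMw/\ell^5$. By Lemma 4(2), this is at most $C\varepsilon^2/\ell$. For large $k$, $\|\tilde f-f\|_P\le\varepsilon/2$ with probability at least $0.99$.

It remains to account for noise. Multiplying the tensor Lagrange polynomial of $z_\alpha$ by $\psi/\psi(z_\alpha)$ gives a function equal to $1$ at $z_\alpha$ and $0$ on the rest of the grid. Its norm is at most $\big(2\sqrt{J!}\,(2/\gamma)^J\big)^d\le k^{Ck}$. So the kernel matrix of the grid has least eigenvalue at least $k^{-Ck}$. The same lower bound holds for $K_S$ and for the Schur complements $\kappa_S(z_\alpha,z_\alpha)$, $\alpha\in\partial\Lambda$. Also, $1/\widehat P_\alpha\le n^3$.

Consequently, changing each label by at most $\beta$ changes the output by at most $n^{C_2k}\beta$ uniformly, while $\varepsilon\ge n^{-C_2k}$. Here $C_2$ does not depend on $c_1$. By the definition of $k$, $\sigma\le2n^{-k/c_1}$. With probability at least $1-1/n$, every noise term has magnitude at most $n\sigma$. Taking $c_1<1/(2C_2+2)$ makes the effect of noise at most $\varepsilon/2$. □

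**Proof of Lemma 6.** A learner can add noise itself, so we may give it exact labels. We use moment matching, as in Wu & Yang (2019).

Independently for $\alpha\in\partial\Lambda$, draw $i_\alpha$ from $\mathrm{Bin}(2\ell,\frac12)-\ell$ conditioned to be nonzero. Put $p_\alpha=i_\alpha^2/\ell^2$ and $s_\alpha=(-1)^{i_\alpha+1}$. A finite difference of order $2\ell$ annihilates polynomials of lower degree, so $\sum_{i=-\ell}^{\ell}(-1)^i\binom{2\ell}{\ell+i}i^{2j}=0$ for $0\le j<\ell$. It follows that
$$\mathrm E[s_\alpha p_\alpha^j]=0\quad(1\le j<\ell),\qquad\mathrm Es_\alpha\ge4^{-\ell}\binom{2\ell}\ell\ge\frac1{2\sqrt\ell}.\tag{10}$$
Draw an independent uniform sign $\chi$, and take the unit-norm target
$$f=\chi\,|\mathcal C|^{-1/2}\sum_{\alpha\in\mathcal C}s_\alpha\phi_\alpha.$$

Also tell the learner which component of (8) produced each example. This information is independent of $(p,s,\chi)$. Except with probability $1/100+M/\ell!\le0.02$, the point $x_*$ is never drawn and each component $\alpha\in\partial\Lambda$ is used fewer than $\ell$ times. Condition on such an assignment of components.

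All labels are zero except at the points $z_\alpha$ with $\alpha\in\mathcal C$, where they reveal only $\chi s_\alpha$. Given $\chi$, observations from different components are independent. Consider a specified sequence from component $\alpha\in\mathcal C$, with $j\ge1$ visits to $z_\alpha$, $j'$ visits to $0$, and observed sign $t$. Its probability is
$$\tfrac12\,\mathrm E\big[p_\alpha^j(1-p_\alpha)^{j'}(1+t\chi s_\alpha)\,\big|\,\chi\big].$$
The polynomial $p^j(1-p)^{j'}$ has degree below $\ell$ and no constant term, so by (10) this probability does not depend on $\chi$. If $j=0$, no sign is observed. The data are therefore conditionally independent of $\chi$, and
$$\Pr\big(\chi\widehat f(x_*)\le0\big)\ge0.49.$$

By (10) and Lemma 4(2), $\chi f(x_*)$ has mean at least $2\Delta$ and variance at most $w$. By Chebyshev's inequality, it exceeds $\Delta$ except with probability $32\ell/|\mathcal C|\le0.01$. So with probability at least $0.48$,
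$$\|\widehat f-f\|_P>\sqrt{a/100}\,\Delta=\ell\varepsilon.$$
Some fixed pair $(P,f)$ in the support of the prior has at least this failure probability. □

## 5. Conclusions

For Gaussian kernel regression in fixed dimension, the largest factor by which unlabeled data reduce the number of labels is $\Gamma(n,\sigma)$, up to powers of $\ln n$. The polynomial improvement sought by Ji et al. (2012) does exist, without a cluster or manifold assumption. It requires dimension at least two and very precise labels, and its exponent is at most $1-1/d$.

The exact logarithmic factors remain open, as does the dependence of the constants on dimension and bandwidth. We also do not know the corresponding exponents for Matérn kernels or for misspecified targets.
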